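# A Tight Approximation Threshold for Budget-Balanced Profit Reallocation in Data Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

Profit reallocation pays upstream data sellers a share of downstream resale revenue. Ma et al. (2026) gave efficient algorithms for evaluating a given mechanism on a resale chain. They also proved that every feasible mechanism weakly expands trade when valuations are positive, Markovian and homogeneous. Their work leaves open whether a good mechanism can be found efficiently, and what survives without homogeneity.

We answer both questions for budget-balanced mechanisms, threshold equilibria, and positive Markov valuations that take $L$ values on a chain of $n$ trades. For every fixed $\varepsilon>0$, a geometric sharing rule that ignores the distribution obtains a $(1-\varepsilon)/(nL)$ fraction of first-best welfare. Our main result is a lower bound that matches this guarantee, including the constant. It is $\exists\mathbb R$-hard, and hence NP-hard, to distinguish markets where some mechanism attains the first best from markets where none exceeds a $(1+\varepsilon)/(nL)$ fraction. We also prove that, on mechanisms whose seller shares are bounded away from zero, normalized transaction volume and welfare can approximate any two continuous $[0,1]$-valued functions of the mechanism.

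## 1 Introduction

A buyer of data can process it and sell the product onward. Profit reallocation returns part of each payment to earlier participants, in the hope that they will sell more readily. A platform that adopts it must decide how to split every payment.

Xin et al. [3] proposed a geometric split called TBDS. Ma et al. [1] allowed an arbitrary matrix of shares and studied the resulting posted-price game. They compute an equilibrium in polynomial time for finitely supported Markov valuations. Under positivity and homogeneity, they show that every feasible mechanism weakly expands trade relative to a baseline with no reallocation. Both results have since been extended to trees [2].

The experiments in [1] suggest two improvements. First, a numerically optimized budget-balanced mechanism often does much better than a fixed rule, so one would like an optimization algorithm with a guarantee. Second, reallocation also helps in the non-homogeneous models tested, so one might hope to remove homogeneity. We determine the worst-case limits of both improvements. Throughout, mechanisms are budget-balanced, valuations are positive, Markovian and finitely supported, and equilibria have the threshold form used in [1].

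For optimization, the approximation threshold is $nL$, where $n$ is the number of trades and $L$ is the support size. A short argument shows that TBDS, with its parameter close to one, approximates the first best within a factor $(1+\varepsilon)nL$. We prove that approximating the optimal welfare within $(1-\varepsilon)nL$ is hard for $\exists\mathbb R$, the class of problems reducible to solving polynomial systems over the reals. In the worst case, an efficient designer therefore gains essentially nothing by knowing the distribution. The result holds however sellers break ties.

The difficulty is that the designer chooses the split of every payment freely, and may leave sellers indifferent among prices. We control all these choices with an identity that reads the mechanism as a random walk. In our construction, the first seller sets a low price only if later buyers retain almost no information rent. This forces the walk's hitting probabilities to approximately solve a polynomial system.

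For the comparison with the baseline, we show that almost anything can happen without homogeneity. Fix $n\ge2$ and a positive lower bound on seller shares. Then normalized volume and welfare can approximate any two continuous $[0,1]$-valued functions of the mechanism. In particular, the baseline can be nearly efficient while every such mechanism outside a small neighborhood of it destroys nearly all trade and welfare.

Altogether, we contribute (1) a rent identity for equilibria (Section 3.1), (2) matching bounds on approximating the optimal mechanism (Sections 3.2 and 3.3), and (3) a universality theorem for comparisons between mechanisms (Section 4). Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Model

We use the finite-support model of [1].

### 2.1 Data Trading Game

There are players $0,\dots,n$ with private valuations $v_0,\dots,v_n$. In trade $j$, player $j-1$ posts a price $p_{j-1}\ge0$, and player $j$ accepts ($x_j=1$) or rejects ($x_j=0$). Write $y_{j|i}=\prod_{i<k\le j}x_k$. Trade $j$ occurs if $y_{j|0}=1$, in which case player $j$ gains $v_j$ and pays $p_{j-1}$. Sellers keep their own copy of the data.

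**Definition 2.1 (Market).** A market is a commonly known Markov chain $v_0,\dots,v_n$ with values in a set $W\subset(0,\infty)$ of size $L$. Its transition matrices may depend on the index.

We do not assume *homogeneity*, which requires the law of $v_i/v_{i-1}$ to be independent of $v_{i-1}$. In computational statements, $W$ and the transition matrices are rational and written in binary.

### 2.2 Profit Reallocation Mechanisms

**Definition 2.2 (Mechanism).** A budget-balanced mechanism consists of shares $t_{ji}\ge0$ for $0\le i<j\le n$, with $\sum_{i<j}t_{ji}=1$ for each $j$. If trade $j$ occurs, player $i$ receives $t_{ji}p_{j-1}$.

All mechanisms below are budget-balanced, as in the optimization problem of [1, Section 5.1]. We call $t_{j,j-1}$ a *seller share*. The *baseline* $\mathbf t^0$ has all seller shares equal to one. *TBDS* with parameter $\alpha$ has $t_{j0}=\alpha^{j-1}$ and $t_{ji}=(1-\alpha)\alpha^{j-i-1}$ for $0<i<j$.

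### 2.3 Solution Concept and Objectives

Strategies consist of prices $\tilde p_i(v_i)$ and thresholds $\tilde s_i(v_i)$. Player $j$ accepts exactly when $\tilde s_j(v_j)\ge p_{j-1}$. If player $i$ holds the data, posts $p_i=p$, and later players follow their strategies, her gain is

$$g_i(v,p)=v+\mathbb E\Big[\sum_{j>i}t_{ji}\,p_{j-1}\,y_{j|i}\ \Big|\ v_i=v\Big].$$

**Definition 2.3 (Equilibrium).** A profile is an equilibrium if $\tilde s_n(v)=v$ and, for $i<n$,

$$\tilde p_i(v)\in\arg\max_{p\ge0}g_i(v,p),\qquad \tilde s_i(v)=g_i(v,\tilde p_i(v)).$$

These are the simplified sequential equilibria of [1, Equation (9)], with arbitrary tie-breaking among prices. Note that $\tilde s_i(v)\ge v>0$. Call the values of $v_{i+1}$ that have positive probability given $v_i=v$ the *successors* of $v$.

**Fact 2.4.** If $t_{i+1,i}>0$, every optimal price of player $i$ is the threshold of a successor. Suppose also that each successor has probability at least $\pi$, and that their thresholds satisfy $s_{\min}>(1-\pi)s_{\max}$. Then $s_{\min}$ is the only optimal price.

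Indeed, a price above all thresholds earns nothing, and any other non-threshold price can be raised without losing a buyer. A price above $s_{\min}$ brings an expected payment of at most $(1-\pi)s_{\max}$ and cannot increase receipts from later trades.

Social welfare, first-best welfare and transaction volume are

$$\mathrm{SW}=\mathbb E\sum_{j=0}^ny_{j|0}v_j,\qquad \mathrm{FB}=\mathbb E\sum_{j=0}^nv_j,\qquad \mathrm{TV}=\mathbb E\sum_{j=1}^ny_{j|0}.$$

By budget balance, $\mathrm{SW}$ is the sum of the players' expected utilities.

## 3 Optimal Mechanism Computation

We first express gains in terms of valuations and rents (Section 3.1). We then give a guarantee for TBDS (Section 3.2) and the matching lower bound (Section 3.3).

### 3.1 Rent Identity

Consider the random walk on players that steps from $j$ to $i$ with probability $t_{ji}$ and stops at $0$. Let $\phi_{ji}=\phi_{ji}(\mathbf t)$ be the probability that the walk started at $j$ visits $i$. Then $\phi_{jj}=\phi_{j0}=1$. Conditioning on a visit to $i$ gives, for $k<i\le j$,

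$$\phi_{jk}\ge\phi_{ji}\phi_{ik},\qquad 1-\phi_{jk}\ge\phi_{ji}(1-\phi_{ik}).\tag{1}$$

In particular, $|\phi_{jk}-\phi_{ik}|\le1-\phi_{ji}$.

A buyer's *rent* is $\tilde s_j(v_j)-p_{j-1}$. Let $\theta_j=v_j-(\tilde s_j(v_j)-p_{j-1})$ be her valuation net of rent. Let $d(v)$ be player $0$'s expected receipts from trades $2,\dots,n$, given that player $1$ has valuation $v$ and buys.

**Lemma 3.1.** In any equilibrium, and for any price $p_i=p$,

$$g_i(v,p)=v+\sum_{j>i}\phi_{ji}\,\mathbb E[y_{j|i}\theta_j\mid v_i=v].$$

Moreover, $d(v)=\sum_{j\ge2}(1-\phi_{j1})\,\mathbb E[y_{j|1}\theta_j\mid v_1=v]$.

### 3.2 Guarantee for a Fixed Mechanism

**Theorem 3.2.** In every market, every equilibrium of TBDS with $0<\alpha<1$ has $\mathrm{SW}\ge\alpha^{n-1}\,\mathrm{FB}/(nL)$. In particular, for $0<\varepsilon<1$, the choice $\alpha=1-\varepsilon/n$ gives $\mathrm{SW}\ge(1-\varepsilon)\,\mathrm{FB}/(nL)$.

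The baseline has no polynomial guarantee. Let $v_0=1$, and let $v_i/v_{i-1}$ independently equal $4$ with probability $1/3$ and $1$ otherwise. Baseline thresholds are proportional to valuations, so each seller serves only the higher successor. Thus $\mathrm{SW}\le4(4/3)^n$, while $\mathrm{FB}\ge2^n$ and $L=n+1$.

### 3.3 Matching Lower Bound

An instance of ETR-INV has variables in $[1/2,2]$ and equations of the forms $u=1$, $u+u'=u''$ and $uu'=1$. Deciding its satisfiability is $\exists\mathbb R$-complete [4, Theorem 7], and $\mathrm{NP}\subseteq\exists\mathbb R$. The next theorem is our main result.

**Theorem 3.3.** Fix $0<\varepsilon<1$. An ETR-INV instance $\Phi$ with $k$ variables can be mapped in polynomial time to a market with the following properties.

- **(a)** If $\Phi$ is satisfiable, there is a mechanism with positive seller shares under which every equilibrium has $\mathrm{SW}=\mathrm{FB}$ and $\mathrm{TV}=n$.
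- **(b)** If $\Phi$ is unsatisfiable, every equilibrium of every mechanism has $\mathrm{SW}\le(1+\varepsilon)\,\mathrm{FB}/(nL)$ and $\mathrm{TV}\le\varepsilon$.
- **(c)** Any mechanism with an equilibrium that violates either bound in (b) satisfies $0<1-t_{32}\le2^{-2^k}$.

**Corollary 3.4.** Deciding whether some mechanism has an equilibrium with at least a given welfare is $\exists\mathbb R$-complete. For fixed $0<\varepsilon<1$ and any rule for selecting equilibria:

1. Approximating the optimal welfare within a factor $(1-\varepsilon)nL$ is $\exists\mathbb R$-hard.
2. No polynomial-time algorithm that writes shares as ratios of binary integers always obtains more than a $(1+\varepsilon)/(nL)$ fraction of the optimal welfare. This needs no complexity assumption.

**Remark 3.5.** Extreme precision is not the only obstacle. Distinguishing (a) from (b) remains NP-hard when the mechanism in (a) is promised to have polynomial bit length.

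## 4 Equilibrium Comparison without Homogeneity

Theorem 4.4 of [1] says that, under positivity and homogeneity, no mechanism yields less trade than the baseline. A small example shows that homogeneity is needed.

**Example 4.1.** Let $n=2$ and $v_0=1$. Let $(v_1,v_2)$ equal $(1,10)$ with probability $0.9$ and $(108,1)$ otherwise. For $t_{20}<1$, player $0$ receives $11-0.9\,t_{20}$ by serving both types and $10.9$ by serving only the second. The volume falls from $2$ to $0.2$ once $t_{20}>1/9$.

This is a case of a general phenomenon. Let $\mathcal T_\delta$ be the set of mechanisms on $n$ trades whose seller shares are all at least $\delta$.

**Theorem 4.2.** Let $n\ge2$ and $\delta,\varepsilon\in(0,1)$, and let $f_1,f_2:\mathcal T_\delta\to[0,1]$ be continuous. There is a market with $n$ trades in which every equilibrium of every $\mathbf t\in\mathcal T_\delta$ satisfies

$$|\mathrm{TV}/n-f_1(\mathbf t)|\le\varepsilon,\qquad|\mathrm{SW}/\mathrm{FB}-f_2(\mathbf t)|\le\varepsilon.$$

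The proof makes player $0$ almost indifferent among many prices, each labeled by a reference point. Small downstream rents then lead her to choose a label close to an encoding of the actual mechanism.

Taking $f_1=f_2=\max\{0,1-\|\mathbf t-\mathbf t^0\|_\infty/\delta\}$ reverses the comparison in [1].

**Corollary 4.3.** For $n\ge2$ and $\delta,\varepsilon\in(0,1)$, there is a market in which the baseline has $\mathrm{TV}\ge(1-\varepsilon)n$ and $\mathrm{SW}\ge(1-\varepsilon)\mathrm{FB}$, while every $\mathbf t\in\mathcal T_\delta$ with $\|\mathbf t-\mathbf t^0\|_\infty\ge\delta$ has $\mathrm{TV}\le\varepsilon n$ and $\mathrm{SW}\le\varepsilon\,\mathrm{FB}$.

## 5 Conclusion and Future Work

For positive, finitely supported Markov valuations, the approximation threshold for budget-balanced profit reallocation is $nL$, and TBDS attains it up to a factor $1+\varepsilon$. These assumptions also do not ensure that reallocation helps.

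Our hard markets have long chains, exponentially spread valuations and carefully arranged correlations, so they do not contradict the experiments in [1]. We leave open the threshold for polynomially bounded valuations and for stochastically monotone chains.

# Appendix

## A Further Related Work

The closest works are [1, 2], whose algorithms take the mechanism as input. In Bayesian contract design, Castiglioni et al. [8] obtain a result of a similar shape: linear contracts are close to the best tractable ones in the worst case. That contingent payments can reduce information rents is known from security-bid auctions [9, 10].

Several of our ingredients are standard. Equal-revenue distributions separate welfare from revenue and make a monopolist indifferent among prices, as in [11]. Repeated squaring, combined with an algebraic separation bound, turns exact equations into approximate ones [6]. Reachability in parametric Markov chains is $\exists\mathbb R$-complete [7], but there the instance can tie transitions together through shared parameters. Here every relation among shares must be enforced by incentives. Theorem 4.2 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [12].

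## B Omitted Proofs

### B.1 Proof of Lemma 3.1

Condition on $v_i=v$. For $j>i$, put $P_j=\mathbb E[y_{j|i}p_{j-1}]$ and $e_j=\mathbb E[y_{j|i}\theta_j]$. We have $p_{j-1}=\theta_j+\tilde s_j(v_j)-v_j$, and $y_{j|i}$ is a function of $v_i,\dots,v_j$. The Markov property and the definition of $\tilde s_j$ therefore give

$$P_j=e_j+\sum_{k>j}t_{kj}P_k.$$

Splitting the walk by its last step into $l$ gives $\phi_{kl}=\sum_{l<j\le k}\phi_{kj}t_{jl}$ for $l<k$. By downward induction, $P_j=\sum_{k\ge j}\phi_{kj}e_k$. Hence

$$g_i(v,p)-v=\sum_{j>i}t_{ji}P_j=\sum_{k>i}\phi_{ki}e_k.$$

For $i=1$, we have $d(v)=\sum_{j\ge2}t_{j0}P_j$. The coefficient of $e_k$ in this sum is $\phi_{k0}-\phi_{k1}t_{10}=1-\phi_{k1}$. ∎

### B.2 Proof of Theorem 3.2

Let $G_i(v)=\mathbb E[\sum_{j>i}\alpha^{j-i-1}y_{j|i}p_{j-1}\mid v_i=v]\ge0$. Player $0$ receives $G_0$, and player $i\ge1$ receives $(1-\alpha)G_i$. Each seller thus maximizes $G_i$:

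$$G_i(v)=\max_{p\ge0}\ \mathbb E\big[\mathbf 1\{\tilde s_{i+1}(v_{i+1})\ge p\}\,(p+\alpha G_{i+1}(v_{i+1}))\mid v_i=v\big].$$

Taking $p=0$ gives $\mathbb EG_i\ge\alpha\,\mathbb EG_{i+1}$. Taking $p=w\in W$ gives $G_i(v)\ge w\Pr[v_{i+1}=w\mid v_i=v]$, and summing over $w$ gives $L\,\mathbb EG_i\ge\mathbb Ev_{i+1}$. So $\mathbb EG_0\ge\alpha^{n-1}\mathbb Ev_j/L$ for every $j\ge1$.

Every buyer has nonnegative expected utility. Averaging over $j$ yields $\mathrm{SW}\ge\mathbb Ev_0+\mathbb EG_0\ge\alpha^{n-1}\mathrm{FB}/(nL)$. ∎

### B.3 Proof of Theorem 3.3

We use an algebraic lemma, proved in Appendix B.4. For $2\le i\le N$, a *test in column $i$* is a form

$$\ell(\mathbf t)=\sum_{j=i}^Nc_j\,\phi_{ji}(\mathbf t)$$

with rational coefficients. Its constant term is $c_i$, and it depends only on the shares of trades $1,\dots,N$. In a list of tests whose first member $\ell_1=\sum_jc^1_j\phi_{j2}$ is in column $2$, define the *slack* $\sigma(\mathbf t)=\sum_jc^1_j\phi_{j1}(\mathbf t)$.

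**Lemma B.1.** From $\Phi$ one can compute in polynomial time a polynomially bounded $N\ge4$, such a list $\ell_1,\dots,\ell_m$, and a rational $\beta\in(0,1)$ with the following properties.

1. The nonzero coefficients of each test occupy an interval starting at its column, and $\sum_j|c_j|\le1/2$. At each index, nonzero coefficients of different tests have different absolute values.
2. If $\Phi$ is satisfiable, some mechanism $\mathbf t^*$ makes all tests zero and has $\sigma(\mathbf t^*)>0$.
3. If a mechanism $\mathbf t$ has $\max_e|\ell_e(\mathbf t)|\le\beta\sigma(\mathbf t)$, then $\Phi$ is satisfiable and $0<1-t_{32}\le2^{-2^k}$.

**Construction.** Choose an integer $M\ge10$ such that $\eta=1/M$ satisfies $1+\eta\le(1+\varepsilon)(1-\eta)^3(1-2\eta)$. Set

$$n=M(N+1),\qquad J=M(2mN+3),\qquad R=M(n+1),\qquad B=n-1+R,$$

$$\pi=\frac1{4m},\qquad q=\frac{\beta\pi}{40MnJR},\qquad V=1+\frac{(1-q)B}{q}.$$

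A test with nonzero coefficients $c_i,\dots,c_b$ defines two *tracks*, $(1+c_j)_{i\le j\le b}$ and $(1-c_j)_{i\le j\le b}$. The valuations are as follows.

- **Start.** Let $v_0=1$. Let $v_1=V$ with probability $q$, and $v_1=1$ otherwise.
- **Core ($2\le j\le N$).** If $v_1=V$, then $v_2$ is the first entry of the minus track of $\ell_1$. If $v_{j-1}$ is on a track that continues to index $j$, then $v_j$ is its next entry. In all other cases, each track starting at $j$ is entered with probability $\pi$, and $v_j=1$ with the remaining probability.
- **Tail ($N<j<n$).** Independently of the past, $v_j\in\{1,z_1,\dots,z_J\}$, where $z_r=(1-2\eta)RM^r$ and $\Pr[v_j\ge z_r]=M^{-r}$.
- **End.** Let $v_n=R$.

By property 1, a core valuation identifies its track, if any, and is at least $1/2$. So this is a market of polynomial size, with $L\le J+2mN+3=(1+\eta)J$. There are $(1-\eta)n$ tail players, and each $z_r$ contributes at least $(1-\eta)(1-2\eta)R$ to each one's mean. Hence

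$$\mathrm{FB}\ge(1-\eta)^3(1-2\eta)\,nLR.\tag{2}$$

**Reference Thresholds.** Fix any mechanism and equilibrium. Let $\bar v_j=1$ in the tail and $\bar v_j=v_j$ elsewhere. For $1\le i\le N$, define

$$\bar s_i(v)=v+\sum_{j>i}\phi_{ji}\,\mathbb E[\bar v_j\mid v_i=v].$$

The two tracks of a test are equally likely, so tracks not yet entered cancel in these expectations. The only exception is the forced track after $v_1=V$. Thus, for a test $\ell$ in column $i$,

$$\bar s_i(1\pm c_i)=\bar s_i(1)\pm\ell(\mathbf t),\qquad \bar s_1(V)=\bar s_1(1)+V-1-\sigma(\mathbf t).\tag{3}$$

Define the *deficits* $\Delta_{j|i}=\bar v_j-y_{j|i}\theta_j$, and put

$$A_i(v)=\mathbb E\Big[\sum_{j>i}|\Delta_{j|i}|\ \Big|\ v_i=v\Big],\qquad A=A_1(1),\qquad\Lambda=\mathbb E\Big[\sum_{j\ge2}\Delta_{j|1}\ \Big|\ v_1=1\Big].$$

Lemma 3.1 gives

$$|\tilde s_i(v)-\bar s_i(v)|\le A_i(v),\qquad \tilde s_1(1)+d(1)=B-\Lambda.\tag{4}$$

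In the next two steps we condition on $v_1=1$ and abbreviate $y_j=y_{j|1}$ and $\Delta_j=\Delta_{j|1}$.

**Bounding the Negative Deficits.** We claim that

$$A\le2M\Lambda.\tag{5}$$

Outside the tail, $\Delta_j$ equals the rent if $y_j=1$, and $v_j$ otherwise. It is therefore nonnegative, and $\Delta_n\ge R(1-y_n)$.

In the tail, $\tilde s_j(v)-v$ does not depend on $v$, because the law of $v_{j+1}$ does not. So $\theta_j$ is determined by $v_{j-1}$, and $x_j=\mathbf 1\{v_j\ge\theta_j\}$. A negative deficit requires $y_{j-1}=1$ and $\theta_j>1$. Given any such past, $\mathbb E[x_j\theta_j]\le(1-2\eta)R$, and the buyer rejects with probability at least $1-\eta$. Since $1-2\eta\le(1-\eta)^2$, the negative part of $\Delta_j$ satisfies

$$\mathbb E\Delta_j^-\le(1-\eta)R\,\Pr[y_{j-1}=1,\ y_j=0].$$

These events are disjoint and each implies $y_n=0$. Hence $\mathbb E\sum_j\Delta_j^-\le(1-\eta)\,\mathbb E\sum_j\Delta_j^+$. It follows that $\Lambda\ge\eta\,\mathbb E\sum_j\Delta_j^+\ge\eta A/2$, which is (5).

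**From Deficits to Tests.** We next claim that

$$\max_e|\ell_e(\mathbf t)|\le2A/\pi,\qquad \tilde s_1(V)\ge\bar s_1(V)-4A/\pi.\tag{6}$$

If $A\ge\pi R/2$, this follows from $|\ell_e|\le1/2$ and $\tilde s_1(V)\ge V\ge\bar s_1(V)-2R$. So assume $A<\pi R/2$.

Let $u$ be the first entry of a track starting at $i$. The event $\{v_2=\dots=v_{i-1}=1,\ v_i=u\}$ has probability at least $(1-2m\pi)\pi=\pi/2$, and $y_i$ is constant on it. This constant is $1$, since otherwise $\mathbb E\Delta_n\ge\pi R/2$. On the event, $\Delta_i=\tilde s_i(u)-\tilde p_{i-1}(1)$ and $\Delta_j=\Delta_{j|i}$ for $j>i$. Thus

$$|\tilde s_i(u)-\tilde p_{i-1}(1)|+A_i(u)\le2A/\pi.$$

By (4), $\bar s_i(u)$ is within $2A/\pi$ of $\tilde p_{i-1}(1)$. Applying this to both tracks of a test and using (3) proves the first inequality.

For the second, let $u$ be the unique successor of $V$. Player $1$ can post $\tilde s_2(u)$, which is accepted and gives $\theta_2=u$. Lemma 3.1 then yields $\tilde s_1(V)\ge\bar s_1(V)-A_2(u)\ge\bar s_1(V)-2A/\pi$.

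**Player 0's Choice.** By (4), (5) and $d(1)\ge0$, we have $\tilde s_1(1)\le B<V\le\tilde s_1(V)$. Since $t_{10}=1$, player $0$ posts either the *low price* $\tilde s_1(1)$ or the *high price* $\tilde s_1(V)$. The advantage of the low price is

$$\Gamma=\tilde s_1(1)+(1-q)d(1)-q\,\tilde s_1(V).$$

Using (3), (4) and $q(V-1)=(1-q)B$, we obtain

$$\Gamma=q\sigma(\mathbf t)-(1-q)\Lambda+q\big(\tilde s_1(1)-\bar s_1(1)\big)-q\big(\tilde s_1(V)-\bar s_1(V)\big).\tag{7}$$

**Proving (b) and (c).** Suppose player $0$ posts the high price. Then $\mathrm{TV}\le qn\le\varepsilon$. Since $\mathbb E[v_j\mid v_1=V]\le JR$ for $j\ge2$,

$$\mathrm{SW}\le1+qV+qnJR\le B+2=(1+\eta)R.$$

By (2), both bounds in (b) hold.

Suppose instead that she posts the low price. Then (4)–(7) and the choice of $q$ give

$$0\le\Gamma\le q\sigma-\tfrac34\Lambda+5qA/\pi\le q\sigma-\tfrac12\Lambda.$$

So $\sigma\ge0$ and $\max_e|\ell_e|\le4M\Lambda/\pi\le8Mq\sigma/\pi\le\beta\sigma$. By property 3, $\Phi$ is satisfiable and $0<1-t_{32}\le2^{-2^k}$. This proves (b) and (c).

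**Proving (a).** Take $\mathbf t^*$ from property 2, and choose $\gamma>0$ with $3^{N+1}N\gamma<q\sigma(\mathbf t^*)$. Let $\mathbf t=(1-\gamma)\mathbf t^*+\gamma\mathbf t^0$ on trades $1,\dots,N$, and use the baseline on later trades. All seller shares are positive. Coupling the two walks shows that $\phi_{ji}$ changes by at most $N\gamma$ for $j\le N$. Hence $|\ell_e(\mathbf t)|\le N\gamma$ and $\sigma(\mathbf t)\ge\sigma(\mathbf t^*)-N\gamma$.

Fix any equilibrium. For $N\le j<n$, we show by downward induction that $\tilde s_j(v)=v+C_j$, where $C_j=R+n-1-j$. Player $n-1$ sells at $R$. A seller facing tail player $j$ earns $1+C_j$ by serving everyone. At the price $z_r+C_j$, she earns only $(1-2\eta)R+M^{-r}C_j<C_j$. So all offers after trade $N$ are accepted, $\theta_j=\bar v_j$ for $j>N$, and $A_N\equiv0$.

In the core, we show by downward induction that all offers after trade $i$ are accepted and $A_i\le(3^{N-i}-1)N\gamma$. Assume this for some $i\ge2$. By (3) and (4), the successors of any valuation of player $i-1$ have thresholds within $2\cdot3^{N-i}N\gamma<\pi/2$ of each other. These thresholds are at least $1/2$, and each successor has probability at least $\pi$.

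By Fact 2.4, the seller posts the lowest threshold. The rent is at most $2\cdot3^{N-i}N\gamma$, so $A_{i-1}\le(3^{N-i+1}-1)N\gamma$, completing the induction.

Now (4) and (7) give $\Gamma\ge q\sigma(\mathbf t^*)-3^{N+1}N\gamma>0$. Player $0$ posts the low price, and every trade occurs. ∎

### B.4 Proof of Lemma B.1

**Normal Form.** For each variable $u$ of $\Phi$, introduce a triple $(X,Y,Z)\in[0,1]^3$ with equations $Z=XY$ and $4Z=1$. Then $X$ ranges over $[1/4,1]$. It represents $u/2$, and $Y$ represents $1/(2u)$. The three kinds of equations in $\Phi$ become $2X=1$, $X+X'=X''$ and $X'=Y$. The resulting system $S_0$ is satisfiable exactly when $\Phi$ is.

We use the following case of [5, Theorem 1]. Consider an integer polynomial of degree at most $4$ in $\nu\ge2$ variables, with coefficients bounded by $H$ in absolute value. Its minimum on $[0,1]^\nu$ is either zero or has absolute value at least

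$$\big(2^{4-\nu/2}\max\{H,6\nu\}\,4^\nu\big)^{-\nu8^\nu}.$$

Apply this to the sum of squared residuals of $S_0$. We obtain a polynomially bounded, efficiently computable $h\ge k$ such that $S_0$ is satisfiable whenever some point of the cube satisfies each equation up to error $2^{-2^h}$.

Add $h$ more triples $(X_l,Y_l,Z_l)$ and a variable $\tau=X_{h+1}$, all in $[0,1]$, with equations

$$4X_1=1,\qquad Y_l=X_l,\qquad Z_l=X_lY_l,\qquad X_{l+1}=Z_l\qquad(1\le l\le h).$$

Call the enlarged system $S$. Its exact solutions have $\tau=2^{-2^{h+1}}$. In each of its linear equations, the absolute values of the variable coefficients sum to at most $4$. We claim:

> $(*)$ If a point of the cube satisfies $S$ up to error $\xi\le\tau/100$, then $\Phi$ is satisfiable and $0<\tau\le2^{-2^h}$.

Indeed, $X_{l+1}\le X_l^2+3\xi$ and $\xi\le1/100$, so induction gives $X_l\le2^{-2^l}+10\xi$. Thus $\tau\le2^{-2^{h+1}}+\tau/10$. This gives $\xi\le\tau\le2^{-2^h}$, so $S_0$ is satisfiable. Finally, $\tau=0$ would force $\xi=0$, whereas exact solutions have $\tau>0$.

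**Raw Tests.** Let $N=4+5(k+h)$. Split $\{5,\dots,N\}$ into blocks $\{i,\dots,i+4\}$, one for each triple. Write $a_j=\phi_{j2}$ and, within a block, $b_r=\phi_{i+r,i}$. The raw tests are:

- $\ell_1=1-2a_3+a_4$, in column $2$;
- for each block, $b_1+b_2-1$, $\ b_3+b_4-1$ and $b_1-b_3$, in column $i$;
- for each block, $a_{i+1}+a_{i+2}-a_i$ and $a_{i+3}+a_{i+4}-a_i-1$, in column $2$;
- for each linear equation of $S$, its residual, in column $2$, under the substitution

$$X=a_{i+1}+1-a_{i+3},\qquad Y=a_i,\qquad Z=a_{i+1},\qquad\tau=1-a_3.$$

The raw slack is $\sigma_0=\phi_{21}-2\phi_{31}+\phi_{41}$.

**From a Solution to a Mechanism.** Given a solution of $S$, let $t^*_{10}=t^*_{20}=1$ and split the other payments as follows.

| Trade | Recipient | Share | Remainder goes to |
|---|---|---|---|
| $3$ | $2$ | $1-\tau$ | $0$ |
| $4$ | $2$ | $1-2\tau$ | $1$ |
| $i$ | $2$ | $Y$ | $0$ |
| $i+1$ | $i$ | $X$ | $0$ |
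| $i+2$ | $i$ | $1-X$ | $0$ |
| $i+3$ | $i$ | $X$ | $2$ |
| $i+4$ | $i$ | $1-X$ | $2$ |

Then $(b_1,\dots,b_4)=(X,1-X,X,1-X)$ and

$$(a_i,\dots,a_{i+4})=\big(Y,\ XY,\ (1-X)Y,\ 1-X(1-Y),\ 1-(1-X)(1-Y)\big).$$

All raw tests vanish, and $\sigma_0=2\tau>0$.

**From a Mechanism to a Solution.** Take any mechanism, and let $\zeta$ be the largest absolute value of a raw test. By (1), the numbers

$$a_{i+1}-b_1a_i\qquad\text{and}\qquad a_{i+2}-b_2a_i$$

are nonnegative. By the tests, their sum is at most $2\zeta$. The same two statements hold for

$$1-a_{i+3}-b_3(1-a_i)\qquad\text{and}\qquad1-a_{i+4}-b_4(1-a_i).$$

Together with $|b_1-b_3|\le\zeta$, this gives

$$|a_{i+1}-b_1a_i|\le2\zeta,\qquad|a_{i+1}+1-a_{i+3}-b_1|\le5\zeta.$$

So the point with $(X,Y,Z)=(b_1,a_i,a_{i+1})$ in each block and $\tau=1-a_3=1-t_{32}$ lies in the cube and satisfies $S$ up to error $21\zeta$. By (1) and the test $\ell_1$,

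$$\sigma_0=2(\phi_{21}-\phi_{31})+(\phi_{41}-\phi_{21})\le2(1-a_3)+(1-a_4)\le4\tau+\zeta.$$

If $\zeta\le10^{-4}\sigma_0$, then $21\zeta\le\tau/100$, and $(*)$ applies.

**Normalization.** For a block column $i$, let $\ell^*_i=b_1+b_2+b_3+b_4-2$. Let $\ell^*_2$ be $\ell_1$ minus all tests in the third item of the list. Each $\ell^*_i$ is a combination of raw tests. Its coefficients are nonzero integers throughout $\{i,\dots,i+4\}$ for a block column, and throughout $\{2,\dots,N\}$ for column $2$.

Let $D$ be an integer exceeding every raw coefficient in absolute value. Keep $\ell_1$, append the tests $\ell^*_i$, and replace every other raw test $\ell$ in column $i$ by $\ell+D\ell^*_i$. Each of the resulting $m$ tests has nonzero integer coefficients exactly on an interval starting at its column.

Let $E$ be an integer exceeding all these coefficients in absolute value, and divide the $e$-th test by $2NE^e$. Its nonzero coefficients now have absolute values in $[E^{-e}/(2N),\,E^{1-e}/(2N))$. These ranges are disjoint, so property 1 holds.

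The slack is $\sigma=\sigma_0/(2NE)$, so property 2 holds. Finally, $\zeta\le2N(D+1)E^m\max_e|\ell_e|$. Property 3 follows from $(*)$ with $\beta=10^{-4}/((D+1)E^m)$. ∎

### B.5 Proofs of Corollary 3.4 and Remark 3.5

**Corollary 3.4.** Both hardness claims follow from Theorem 3.3(a) and (b).

For membership in $\exists\mathbb R$, introduce variables for the shares, prices, thresholds and acceptance indicators. Add variables for $\mathbb E[y_{j|i}p_{j-1}\mid v_i=v]$ and $\mathbb E[y_{j|i}v_j\mid v_i=v]$, for all $i<j$ and $v\in W$. Conditioning on $v_{i+1}$ gives polynomial recursions for these quantities. Some optimal price is always one of the next player's $L$ thresholds, so optimality requires only $L$ comparisons. The resulting formula has polynomial size.

For item 2, apply Theorem 3.3 to the instance $u_1=\dots=u_k=1$. The market has size polynomial in $k$, and its optimal welfare is $\mathrm{FB}$. By (c), any rational mechanism exceeding the stated fraction has a share with denominator at least $2^{2^k}$. Writing it takes at least $2^k$ bits. ∎

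**Remark 3.5.** Reduce from the NP-complete problem positive 1-in-3 SAT. Replace $S$ by the following system: a triple with $Z=XY$, $X=Y$ and $X=Z$ for each Boolean variable, the equation $X+X'+X''=1$ for each clause, and $4\tau=1$.

At error $\xi\le1/100$, we have $X(1-X)\le3\xi$, so each $X$ is within $6\xi$ of $\{0,1\}$. Rounding satisfies every clause, because $19\xi<1$. This replaces the satisfiability part of $(*)$, and the proofs of (a) and (b) are otherwise unchanged. The entries of $\mathbf t^*$ are now multiples of $1/4$. Hence $\sigma(\mathbf t^*)$ has polynomial bit length, and $\gamma$ can be chosen with polynomial bit length. ∎

### B.6 Proof of Theorem 4.2

It suffices to obtain error at most a constant multiple of $\varepsilon$. We write $|\cdot|$ for the Euclidean norm.

**Encoding the Mechanism.** Let $I=\{(j,i):1\le i\le j\le n,\ j\ge2\}$, and define $\psi(\mathbf t)\in[0,1]^I$ by $\psi_{ji}=\phi_{ji}\phi_{i1}$. On $\mathcal T_\delta$ we have $\psi_{j1}=\phi_{j1}>0$, so $\psi$ determines $\phi$. In turn, $\phi$ determines $\mathbf t$ through $t_{ji}=\phi_{ji}-\sum_{i<k<j}\phi_{jk}t_{ki}$. Thus $\psi$ is a continuous injection on a compact set, and its inverse is uniformly continuous.

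**Continuations.** Let $c\in(0,\infty)^I$ and $0<\kappa<1/(3\|c\|_1)$. A valuation $v$ of player $1$ has *continuation $c$* if it is followed by

$$v_j=1+\kappa\sum_{i=1}^j\omega_ic_{ji}\qquad(2\le j\le n),$$

where $\omega_1=-1$ and $\omega_2,\dots,\omega_n$ are independent uniform signs. We will arrange that $v_j$ determines both $c$ and $\omega_2,\dots,\omega_j$, so that the process is Markov.

Fix $\mathbf t\in\mathcal T_\delta$ and an equilibrium. Put $\lambda_i=\sum_{j\ge i}c_{ji}\phi_{ji}$. We claim that, for $i\ge2$, the offer in trade $i$ is always accepted and $\theta_i=v_i-\kappa(1+\omega_i)\lambda_i$. If this holds beyond $i$, Lemma 3.1 gives

$$\tilde s_i(v_i)=\sum_{j\ge i}\phi_{ji}\,\mathbb E[v_j\mid\omega_2,\dots,\omega_i]-\kappa\sum_{j>i}\phi_{ji}\lambda_j.$$

The two successors therefore have thresholds differing by $2\kappa\lambda_i<2/3$. Both thresholds are at least the corresponding valuations, which exceed $2/3$. Fact 2.4 with $\pi=1/2$ shows that the seller posts the lower one, which proves the claim by downward induction.

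Now $\mathbb E\theta_j=1-\kappa c_{j1}-\kappa\lambda_j$, so Lemma 3.1 yields

$$\tilde s_1(v)=v+\sum_{j\ge2}\phi_{j1}-\kappa\langle c,\psi\rangle,\qquad\Big|d(v)-\sum_{j\ge2}(1-\phi_{j1})\Big|\le\kappa\|c\|_1.\tag{8}$$

The same conclusions hold with $c=0$ for the constant continuation $v_2=\dots=v_n=1$.

**Reference Points.** Fix a continuous $f:\mathcal T_\delta\to[0,1]$. Choose $\rho\in(0,1)$ such that $|\psi(\mathbf t)-\psi(\mathbf t')|\le4\rho$ implies $|f(\mathbf t)-f(\mathbf t')|\le\varepsilon$. Choose a finite set $\mathcal N\subset\mathcal T_\delta$ such that every point of $\psi(\mathcal T_\delta)$ is within $\rho$ of $\psi(\mathcal N)$.

For sufficiently large $K\ge1/\varepsilon$, we can assign distinct indices $k(\mathbf t')\in\{1,\dots,K\}$ to the members of $\mathcal N$ so that $|1-k(\mathbf t')/K-f(\mathbf t')|\le\varepsilon$. Take numbers $1>Q_1>\dots>Q_K>Q_{K+1}=0$, to be specified below.

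Place a point $z^{k(\mathbf t')}$ within $\rho$ of $\psi(\mathbf t')$ for each $\mathbf t'\in\mathcal N$. For every unassigned index $k$, place $z^k$ within $\rho$ of $(-5,\dots,-5)$. Put

$$c^k=(4\cdot\mathbf 1-2z^k)/Q_k\in(0,\infty)^I.$$

By avoiding finitely many hyperplanes, we may choose the points so that, for each $j$, the sums $\sum_{i\le j}\omega_ic^k_{ji}$ are nonzero and distinct over all $k$ and $\omega_2,\dots,\omega_j$. This gives the promised Markov property.

**The Market.** Let $v_0=1$. For small $\gamma>0$, and then sufficiently small $\kappa>0$, give player $1$ the following valuations, where $1\le k\le K$.

| Valuation | Probability | Continuation |
|---|---|---|
| $w'_0=1/2$ | $1-Q_1$ | constant |
| $w_k=(n-\kappa\lvert z^k\rvert^2)/Q_k-(n-1)$ | $\gamma$ | $c^k$ |
| $w'_k=n/(Q_k-\gamma/2)-(n-1)$ | $Q_k-Q_{k+1}-\gamma$ | constant |

By (8), for small $\kappa$ their thresholds increase in the order $w'_0,w_1,w'_1,\dots,w_K,w'_K$ for every $\mathbf t\in\mathcal T_\delta$. As $\kappa\to0$, player $0$'s receipts from posting the threshold of a valuation converge, uniformly in $\mathbf t$, to:

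- $n-1/2$ for $w'_0$;
- $n(Q_k-\gamma)/(Q_k-\gamma/2)<n$ for $w'_k$;
- $n$ for $w_k$.

So she posts the threshold of some $w_k$. By (8), this price brings receipts

$$n+\kappa\big(|\psi|^2-4\langle\mathbf 1,\psi\rangle\big)-\kappa|\psi-z^k|^2,$$

up to an error of at most $\kappa\gamma\sum_l\|c^l\|_1$. Take $\gamma$ small enough that $2\gamma\sum_l\|c^l\|_1\le5\rho^2$. Some $z^l$ is within $2\rho$ of $\psi$, so her chosen index satisfies $|\psi-z^k|\le3\rho$. It must therefore equal $k(\mathbf t')$ for some $\mathbf t'$ with $|\psi(\mathbf t)-\psi(\mathbf t')|\le4\rho$. Consequently,

$$|1-k/K-f(\mathbf t)|\le2\varepsilon.\tag{9}$$

All trades occur if $v_1\ge w_k$, and none occurs otherwise.

**Volume.** Take $f=f_1$ and $Q_k=1-k/(K+1)$. Then $\mathrm{TV}/n=Q_k$, which is within $3\varepsilon$ of $f_1(\mathbf t)$ by (9).

**Welfare.** Take $f=f_2$ and $Q_k=2^{-k}$. As $\gamma,\kappa\to0$, the valuations $w_l,w'_l$ and their continuations contribute $n(Q_l-Q_{l+1})/Q_l$ to welfare when served. This equals $n/2$ for $l<K$ and $n$ for $l=K$. Hence, for each of the finitely many possible choices $k$,

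$$\frac{\mathrm{SW}}{\mathrm{FB}}\longrightarrow\frac{K-k+2+2/n}{K+2+3/(2n)}.$$

The limit is within $3/K$ of $1-k/K$. For small $\gamma$ and $\kappa$, (9) puts the ratio within $6\varepsilon$ of $f_2(\mathbf t)$.

**Combining the Two Markets.** Multiply all valuations in the welfare market by a factor large enough to make the two supports disjoint. Scaling does not change which trades occur. Draw the valuation profile from this scaled market with probability $\varepsilon$, and from the volume market otherwise.

Every valuation identifies its component. So the mixture is Markov, and its equilibria restrict to equilibria of the components. Its normalized volume is within $\varepsilon$ of that of the volume market. As the scaling factor grows, its welfare ratio converges to that of the welfare market, uniformly over mechanisms and equilibria. A sufficiently large factor makes both errors at most $7\varepsilon$. ∎
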